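# How Many Commodities Does a Concurrent Flow Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many commodities must be kept, with adjusted demands, if the maximum concurrent flow is to be preserved for every choice of capacities. For undirected networks with $n$ vertices, $m$ edges and polynomially bounded integer demands, the worst-case answer for a factor $1+\omega$ is $\min\{n^2,\,n\sqrt m/\omega\}$, up to logarithmic factors. We also give matching upper and lower bounds for every constant factor that is not an odd square, in terms of the largest density of a graph of given girth.

## 1 Introduction

Take a complete bipartite graph with $\sqrt n$ vertices on each side and call it the core. Add $\sqrt n$ groups of terminals, each with one terminal attached to every core vertex, and join the terminals of each group by a private path. Within each group, place a unit demand between any two terminals attached to adjacent core vertices. This network has $O(n)$ edges and $n^{3/2}$ commodities.

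By choosing capacities we can force any one group to use the core while all others use their private paths. The core has an edge for each commodity of that group, and a commodity whose edge is closed must make a detour of at least three edges. The throughput therefore reveals whether many commodities of the group have been left out. Since one core can test every group, $\Omega(n^{3/2})$ commodities are needed. We will show that, up to logarithmic factors, no undirected network with $O(n)$ edges needs more.

The question arises from the work of Garg and Könemann [11]. They find a $(1+\omega)$-approximate maximum concurrent flow for $k$ commodities with $\tilde O(\omega^{-2}k)$ min-cost flow computations, or with $\tilde O(\omega^{-2}(k+m))$ shortest path computations. Karakostas [14] removed $k$ from the second bound by treating commodities with a common source together. The dependence on $k$ remains in the first bound and in more recent algorithms [19, 9].

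In the dual program used in [11], the demands enter only through the function
$$\alpha(l)=\sum_j d(j)\,\mathrm{dist}_j(l),$$
where $\mathrm{dist}_j(l)$ is the distance between the terminals of commodity $j$ under edge lengths $l$. If a few reweighted terms approximated this sum for all $l$, we could lower $k$ once, for all algorithms, capacities, costs and budgets. We call such a set of terms a *sparsifier*. Its *quality* is the approximation factor.

There is reason to hope for nearly linear size. Benczúr and Karger [6] showed that $\tilde O(n/\omega^2)$ terms suffice for cut metrics, and Batson, Spielman and Srivastava [5] improved this to $O(n/\omega^2)$, which is optimal [2, 8]. With Bourgain's embedding [7] this gives sparsifiers with $O(n)$ commodities and quality $O(\log^2 n)$. Any sum of norms can be approximated by a number of terms nearly linear in the dimension [13]. Distances, however, are concave functions of $l$, and that theorem does not apply to them.

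The closest earlier work is by Barhum, Goldreich and Shraibman [4]. They consider equal weights on all pairs and arbitrary metrics, and show that $n^{1+\Theta(1/Q)}$ pairs are necessary and sufficient for a constant factor $Q$. Vertex flow sparsifiers [3, 10, 16] and flow emulators [12] address a different problem: they replace the network and allow the demands to vary. For general demands we know of no earlier subquadratic bound at quality $1+\omega$, even when $m=O(n)$.

**Our Contributions.** We show that $\tilde\Theta(\min\{n^2,n\sqrt m/\omega\})$ commodities are necessary and sufficient for quality $1+\omega$ in undirected networks. The lower bound also holds for the number of bits in an arbitrary summary of the demands. The matching algorithm takes nearly linear time and does not look at the network. Its output is valid simultaneously for all undirected networks with at most $m$ edges.

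For larger factors, let $\gamma_t(n,m)$ be the largest ratio of edges to vertices in a simple graph with at most $n$ vertices, at most $m$ edges and girth greater than $2t$. We show that the answer is $\tilde\Theta(n\gamma_t(n,m))$ for every fixed quality strictly between $(2t-1)^2$ and $(2t+1)^2$. The Moore bound gives
$$\gamma_t(n,m)=O\big(\min\{n^{1/t},m^{1/(t+1)}\}\big),$$
and this is known to be attained for $t=1,2,3,5$ (see [23]). Our bounds match for every $t$, whether or not it is attained. The same proofs determine how far the number of edges can be lowered by passing to a reweighted subgraph.

Table 1 lists the results. We assume $n\le m\le n^2$ and $0<\omega\le1$. In all upper bounds the input demands are integers between $1$ and $U$, and a tilde hides powers of $\log(mU/\omega)$. The lower bounds use unit demands.

| Networks | Quality | Commodities needed in the worst case |
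|---|---|---|
| Undirected | $1+\omega$ | $\tilde\Theta(\min\{n^2,\ n\sqrt m/\omega\})$ |
| Undirected | fixed $Q\in(1,9)$ | $\tilde\Theta(n\sqrt m)$ |
| Undirected | fixed $Q\in(9,25)$ | $\tilde\Theta(n\min\{n^{1/2},m^{1/3}\})$ |
| Undirected | fixed $Q\in((2t-1)^2,(2t+1)^2)$ | $\tilde\Theta(n\gamma_t(n,m))$ |
| Any bounded-degree expander | fixed $Q\in(1,9)$ | $\tilde\Theta(n^{3/2})$ |
| Undirected planar | $1+\omega$ | $\tilde O(n/\omega^5)$ |
| Directed, $m=O(n)$ | any finite $Q$ | $\Theta(n^2)$ |

Table 1: Sizes of sparsifiers.

Our lower bounds concern summaries that must serve many capacity vectors, and are not bounds on running time. A sparsifier preserves the throughput and the near-optimal dual solutions, but does not itself route the discarded commodities.

## 2 Concurrent flow and sums of distances

Until Section 7.3, a *network* is a connected undirected graph. Commodities are distinct pairs of distinct vertices. Lengths and capacities are non-negative, and metrics may take the value zero.

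A *sparsifier of quality $Q$* assigns new demands $d'$ to a subset of the commodities so that the resulting function $\alpha'$ satisfies
$$\alpha(l)\le\alpha'(l)\le Q\,\alpha(l)\qquad\text{for all } l.$$
A *sketch of quality $Q$* is any bit string from which, given the network and any $l$, one can determine a number in $[\alpha(l),Q\alpha(l)]$. We place no limit on the time this takes.

Let $\lambda(c)$ be the throughput of a non-zero demand under capacities $c$. Then
$$\lambda(c)=\min_{l:\,\alpha(l)>0}\frac{\sum_e c(e)l(e)}{\alpha(l)},\qquad \alpha(l)=\min_{c:\,\lambda(c)>0}\frac{\sum_e c(e)l(e)}{\lambda(c)}. \tag{1}$$
The first identity is linear programming duality. In the second, weak duality shows that every ratio is at least $\alpha(l)$. Equality holds when $c$ is the load obtained by routing all demands on shortest paths.

Thus approximating $\alpha$ within $Q$ for all lengths is equivalent to approximating $\lambda$ within $Q$ for all capacities. With edge costs $b$ and budget $B$, the throughput is the minimum of $(\sum_e c(e)l(e)+B\phi)/\alpha(l+\phi b)$ over $l,\phi\ge0$ [11, Section 6.3], so it is preserved too.

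Our lower bounds use the construction from the introduction. Let $K$ be a connected graph, the *core*, with a set $P$ of vertices called *ports*. The network $K[q]$ consists of $K$ and $q$ new copies of $P$, called *groups*. Each new vertex is joined to its port by a *feeder* edge, and the vertices of each group are joined by a path, its *bypass*. This adds $q|P|$ vertices and at most $2q|P|$ edges. Every commodity will have both terminals in one group.

**Claim 2.1.** *For each group $i$, every length function on $K$ extends to $K[q]$ so that distances in group $i$ equal the distances in $K$ between the corresponding ports, while distances within each other group are zero.*

*Proof.* Give length zero to the feeders of group $i$ and to the bypasses of the other groups. Give every remaining new edge a length greater than the total length of $K$. □

A sparsifier on $K[q]$ therefore gives, for each group, a sparsifier of the same quality on $K$.

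## 3 A lower bound for quality $1+\omega$

To gain a factor $1/\omega$ over the opening example, we let one core edge test a block of about $\omega^{-2}$ commodities. Similar uses of square-root fluctuations appear in the lower bounds for cut sketches [2].

Let $b,w$ be positive integers and $N=bw$. The ports form two sets $A$ and $B$ of size $N$, and $B$ is divided into blocks $B_1,\dots,B_w$ of size $b$. The core has further vertices $h_0,h_1,\dots,h_w$. Vertex $h_0$ is adjacent to all ports. For $i\ge1$, vertex $h_i$ is adjacent to all of $A\cup B_i$. There are $bw^2+3N$ edges.

For $S\subseteq B$ and $R\subseteq A\times\{1,\dots,w\}$ define lengths $l_{S,R}$ as follows:

- Edges at $h_0$ have length 3.
- The edge $ah_i$ has length 2 if $(a,i)\in R$.
- The edge $vh_i$, with $v\in B_i$, has length 2 if $v\in S$.
- All other edges have length 6.

A path between ports has an even number of edges, and one with four or more edges has length at least 8. So the distance between $a\in A$ and $v\in B_i$ is 4 if $(a,i)\in R$ and $v\in S$, and is 6 otherwise. For demands $x$ on $A\times B$ this gives
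$$\alpha_x(l_{S,R})=6\sum_{a,v}x(a,v)-2\sum_{(a,i)\in R}\ \sum_{v\in S\cap B_i}x(a,v). \tag{2}$$

### 3.1 Analysis

**Claim 3.1.** *If $|x(a,v)-y(a,v)|\ge1$ for at least $N^2/4$ pairs, then for some $S$ and $R$,*
$$|\alpha_x(l_{S,R})-\alpha_y(l_{S,R})|\ge \frac{N^2}{12\sqrt b}.$$

*Proof.* Let $z=x-y$. Choose $S$ uniformly at random and put $Z_{a,i}=\sum_{v\in S\cap B_i}z(a,v)$. This is a constant plus $\frac12\sum_{v\in B_i}\pm z(a,v)$, with independent uniform signs. Adding a constant to a symmetric random variable does not decrease its expected absolute value. Khintchine's inequality, $\mathbb E|\sum_v\pm z_v|\ge\|z\|_2/\sqrt2$ [21], now gives
$$\mathbb E|Z_{a,i}|\ge\frac{\sqrt{r_{a,i}}}{2\sqrt2}\ge\frac{r_{a,i}}{2\sqrt{2b}},$$
where $r_{a,i}\le b$ counts the $v\in B_i$ with $|z(a,v)|\ge1$. Hence some $S$ has $\sum_{a,i}|Z_{a,i}|\ge N^2/(12\sqrt b)$.

Fix this $S$. Take $R$ to be first the set of $(a,i)$ with $Z_{a,i}>0$, and then its complement. By (2), the two resulting values of $\alpha_x-\alpha_y$ differ by $2\sum_{a,i}|Z_{a,i}|$. One of them has absolute value at least half of this. □

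For $\omega\le1/100$ choose
$$b=\min\{n,\lfloor(100\omega)^{-2}\rfloor\},\qquad w=\big\lfloor\min\{n/b,\sqrt{m/b}\}\big\rfloor,\qquad q=\lfloor n/N\rfloor .$$
All three are positive, and $N\ge\frac12\min\{n,\sqrt{mb}\}$. The network $K[q]$ has at most $6n$ vertices and $8m$ edges. Place a commodity on every pair of $A\times B$ in every group. This gives $k=qN^2\ge nN/2$ commodities.

If $x$ has entries in $\{0,1\}$ then $\alpha_x(l_{S,R})\le6N^2$. Quality $1+\omega$ therefore permits an error of at most $6\omega N^2<N^2/(12\sqrt b)$. Suppose a sparsifier of the unit demands discards a quarter of some group. Let $x$ be the original demands of that group and $y$ the new ones. Claims 2.1 and 3.1 then give a contradiction.

For sketches, the Gilbert–Varshamov bound provides $2^{\Omega(k)}$ subsets of the commodities, any two of which differ in at least $k/4$ places. Two such subsets differ in at least $N^2/4$ places within some group. By the same two claims they cannot share a sketch.

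**Theorem 3.1.** *For $n\le m\le n^2$ and $0<\omega\le1/100$ there is a network with at most $6n$ vertices, at most $8m$ edges and $k=\Omega(\min\{n^2,n\sqrt m/\omega\})$ unit demands, of which every sparsifier of quality $1+\omega$ keeps more than $3k/4$. Sketches of that quality for subsets of these demands need $\Omega(k)$ bits in the worst case.*

The range $1/100<\omega\le1$ is covered by Theorem 5.1 with $t=1$.

## 4 A matching algorithm

Let $T$ be the set of at most $n$ terminals. Let $\mathcal M_m$ be the set of all metrics on $T$ that arise from some lengths on some network with at most $m$ edges. We regard the commodities as the edges of a graph on $T$, and write $\alpha(\mu)=\sum_e d(e)\mu(e)$ for a metric $\mu$.

Following Spielman and Teng [20], we divide this graph into expanders and sample within each. We first allow a terminal to be split into several copies, which are at distance zero in every metric.

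A *piece* is a connected simple graph $J$ on at most $2n$ such copies, together with a bound $\Delta\le n$ on its degrees, with two properties. First, its demands lie in one interval $[2^i,2^{i+1})$. Second, for every metric $\mu$,
$$\Delta\cdot\min_{z\in V(J)}\sum_{u\in V(J)}\mu(u,z)\le\kappa\sum_{e\in J}\mu(e). \tag{3}$$
Here $\kappa\ge1$ is common to all pieces. A minimizing $z$ is called a *center*.

**Claim 4.1.** *With $\kappa=O(\log^2n)$, all but $O(n\log 2U)$ commodities can be partitioned into pieces having $O(n\log n\log2U)$ vertices in total.*

*Proof.* Treat each interval of demands separately. Let $F$ be the set of its commodities not yet assigned, and stop when $|F|<n$. Otherwise put $\Delta=\lceil2|F|/n\rceil$ and split each terminal $u$ into $\lceil\deg_F(u)/\Delta\rceil$ copies of degree at most $\Delta$. There are at most $2n$ copies, and $n\Delta\le3|F|$.

Let $\varphi=1/(12\log_22n)$ and start with all copies in one part. Suppose a part $X$ has a subset $S$ with $|S|\le|X|/2$ and fewer than $\varphi\Delta|S|$ edges to $X\setminus S$. Split $X$ there and charge the cut edges to the vertices of $S$. Continue while this is possible.

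Each vertex is charged at most $\log_22n$ times, so at most $2n\varphi\Delta\log_22n\le|F|/2$ edges are cut. The final parts with more than one vertex become pieces, and we repeat the procedure on the cut edges. There are $O(\log n)$ rounds.

To prove (3) we use the theorem of Leighton and Rao [17]. If every cut $(S,\bar S)$ of an $x$-vertex graph has at least $\sigma|S||\bar S|$ edges, then $\Omega(\sigma/\log x)$ units can be routed concurrently between all pairs under unit capacities. In a final part we may take $\sigma=\varphi\Delta/x$. Measuring this flow with $\mu$ gives
$$\frac{\varphi\Delta}{x\log x}\sum_{\{u,v\}}\mu(u,v)=O\Big(\sum_{e\in J}\mu(e)\Big).$$
Averaging over $z$ proves (3). □

The algorithm has a parameter $\tau\ge1$. It keeps the unassigned commodities and all pieces with $\Delta\le\tau$. In any other piece it keeps each commodity independently with probability $\tau/\Delta$, and multiplies the demands of those kept by $\Delta/\tau$. By Markov's inequality a piece retains at most $2\tau|V(J)|$ commodities with probability at least $3/4$.

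### 4.1 Analysis

We first replace $\mathcal M_m$ by a finite set. For $r\le m$ and $0<\eta<1$, consider all graphs on $T$ and $m$ further vertices that have at most $r$ edges, with lengths in $[0,3]$ that are multiples of $\eta/m$. Let $\mathcal N(r,\eta)$ be the set of metrics $\min\{2,\mathrm{dist}\}$ that they induce on $T$. Listing the edges shows that
$$\ln|\mathcal N(r,\eta)|=O(r\log(m/\eta)).$$
If $\mu$ comes from any graph on these vertices with at most $r$ edges, we can cap its lengths at 2 and round them up. This gives $\tilde\mu\in\mathcal N(r,\eta)$ with
$$\min\{2,\mu\}\le\tilde\mu\le\min\{2,\mu\}+\eta. \tag{4}$$

Fix a piece with $\Delta>\tau$ and scale its demands into $[1,2)$. For now, $\alpha$ and $\alpha'$ refer to this piece alone. For a function $g$ on its edges, let $Z(g)=\sum_e(d'(e)-d(e))g(e)$ be the sampling error. The term for $e$ has mean zero and lies in an interval of length at most $2|g(e)|\Delta/\tau$. Hoeffding's inequality gives, for $a>0$,
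$$\Pr\Big[|Z(g)|>\frac\Delta\tau\sqrt{2a}\,\|g\|_2\Big]\le2e^{-a}. \tag{5}$$

Applying (5) directly to a metric would be too weak, because a single remote terminal makes $\|\mu\|_2$ large. We first subtract a part that depends only on single vertices. For cuts, the analogous subtraction of degrees is used in [2].

Given $\mu$, take a center $z$, put $\rho_u=\mu(u,z)$, and define
$$g_\mu(uv)=\rho_u+\rho_v-\mu(u,v).$$
The triangle inequality gives $0\le g_\mu(uv)\le2\min\{\rho_u,\rho_v\}$. Since the piece is a simple graph,
$$\|g_\mu\|_2^2\le4\sum_{\{u,v\}}\rho_u\rho_v\le2\Big(\sum_u\rho_u\Big)^2. \tag{6}$$
Let $\mathbf 1_u$ be the indicator of the edges at $u$. Then $\|\mathbf 1_u\|_2\le\sqrt n$, and
$$Z(\mu)=\sum_u\rho_uZ(\mathbf 1_u)-Z(g_\mu).$$

Let $\eta=\omega/(10n^3)$ and $\mathcal N=\mathcal N(m,\eta)$. Apply (5) to each $\mathbf 1_u$ with $a_1=\ln(32n)$, and to each $g_\mu$, $\mu\in\mathcal N$, with $a_2=\ln(16|\mathcal N|)$. With probability at least $3/4$ all these bounds hold. By (6) and (3), every $\mu\in\mathcal N$ then satisfies
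$$|Z(\mu)|\le\frac\Delta\tau\big(\sqrt{2a_1n}+2\sqrt{a_2}\big)\sum_u\rho_u\le\frac\kappa\tau\big(\sqrt{2a_1n}+2\sqrt{a_2}\big)\,\alpha(\mu).$$
The right side is at most $\omega\alpha(\mu)/10$ for a suitable
$$\tau=O\big(\kappa\,\omega^{-1}\sqrt{m\log(m/\omega)}\big).$$

Now take any $\mu\in\mathcal M_m$ that is not identically zero on the piece, and scale it so that the piece has diameter 1. The piece is connected, so $\alpha(\mu)\ge1$. Its total demand is at most $n^2$ before sampling and at most $n^3$ after. With $\tilde\mu$ from (4),
$$|Z(\mu)|\le|Z(\tilde\mu)|+\eta n^3\le\frac\omega{10}\big(\alpha(\mu)+\eta n^2\big)+\frac\omega{10}\le\frac\omega4\,\alpha(\mu).$$

Each piece thus has a sample that is both small and accurate. We combine these samples with the commodities kept outright and divide all demands by $1-\omega/4$. The result has quality $(1+\omega/4)/(1-\omega/4)\le1+\omega$ and size $\tilde O(n\tau)$.

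### 4.2 Running time

Only the splitting in Claim 4.1 is expensive. We replace it by the algorithm of Saranurak and Wang [18]. Given a graph with $M$ edges and a parameter $\varphi$, it runs in time $O(M\log^4M/\varphi)$. With high probability it removes $O(\varphi M\log^3M)$ edges and leaves parts of conductance at least $\varphi$, where volumes are measured by the original degrees.

We apply it after padding all degrees to $\Delta$ with loops, so that $M=O(|F|)$. A suitable $\varphi=\Theta(1/\log^3n)$ gives Claim 4.1 with $\kappa=O(\log^4n)$. To make all pieces accurate at once, we increase $a_1$ and $a_2$ by the logarithm of the number of pieces plus a constant. Markov's inequality is then applied to the total size.

**Theorem 4.1.** *Let $k$ demands on $n$ terminals be integers in $[1,U]$, and let $m\ge n$. In time $\tilde O(k)$ one can select and reweight $\tilde O(n\sqrt m/\omega)$ of them so that, with probability at least $2/3$, they form a sparsifier of quality $1+\omega$ simultaneously in every undirected network with at most $m$ edges that contains the terminals.*

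## 5 Larger approximation factors

Fix $t\ge1$ and write $\gamma=\gamma_t(n,m)$. Graphs of large girth are the usual source of lower bounds for spanners and distance oracles [1, 23]. Here a sparsifier can be made to err in both directions, and this squares the usual factor.

### 5.1 The lower bound

Take a connected graph attaining $\gamma$, and let $K$ consist of the edges of a maximum cut. Then $K$ is connected and bipartite, so its girth is at least $2t+2$. It has $N\le n$ vertices and $M$ edges, with $\gamma N/2\le M\le m$.

**Claim 5.1.** *Place a unit demand on each edge of $K$. A sparsifier that keeps at most $\delta M$ of these demands has quality at least $(2t+1)^2(1-\delta)/(1+2t\delta)$.*

*Proof.* When all lengths lie in $[1,2t+1]$, every edge is a shortest path between its ends. Let $W$ be the total demand of the sparsifier.

First give length 1 to the kept edges and $2t+1$ to the others. From $\alpha\le\alpha'$ we get $W\ge(2t+1)(1-\delta)M$. Now exchange the two lengths. Then $\alpha'=(2t+1)W$, while $\alpha\le(1+2t\delta)M$. □

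Make every vertex of $K$ a port and put $q=\lfloor n/N\rfloor$. Give each group of $K[q]$ one commodity for each edge of $K$, so that $k=qM\ge n\gamma/4$. By Claims 2.1 and 5.1, a sparsifier of any fixed quality below $(2t+1)^2$ keeps a constant fraction of every group.

For sketches we use the throughput, which is equivalent by (1). Give the core edges capacity 1 and all other edges capacity $k$. Let $X$ and $Y$ be sets of $a\ge1$ commodities each, with unit demands, that share a sketch of quality $Q<2t+1$. Write $X_i$ and $Y_i$ for their parts in group $i$.

Delete the bypass of group $i$, the feeders of all other groups, and the core edges that do not correspond to $X_i$. Then $X$ has throughput at least 1, so $Y$ has throughput at least $1/Q$. Every remaining path for a commodity of $Y_i\setminus X_i$ uses at least $2t+1$ core edges. Hence
$$(2t+1)\,|Y_i\setminus X_i|\le Q\,|X_i|.$$
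Summing over $i$ gives $|X\cap Y|\ge\theta a$, where $\theta=1-Q/(2t+1)$.

For a given $X$, the fraction of all $a$-element sets $Y$ with this property is at most $2^a(a/k)^{\theta a}$. For $a=\lfloor4^{-1/\theta}k\rfloor$ this is at most $2^{-a}$. So there are at least $2^a$ different sketches.

**Theorem 5.1.** *For $n\le m\le n^2$ and fixed $t\ge1$ there is a network with at most $2n$ vertices and $3m$ edges, with a set of unit demands, such that:*

1. *Sparsifiers of any fixed quality $Q<(2t+1)^2$ have $\Omega(n\gamma_t(n,m))$ commodities.*
2. *Sketches of any fixed quality $Q<2t+1$ for subsets of the demands need $\Omega(n\gamma_t(n,m))$ bits in the worst case. This holds even if capacities are fixed and the sketch need only estimate the throughput after edge deletions.*

*The implied constants depend on $Q$ and $t$.*

### 5.2 The upper bound

We use the algorithm of Section 4 with a different $\tau$. The analysis now treats each scale of distances separately, and uses a short approximate description of the metric on the terminals at that scale.

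Put $\eta=\omega/(100\kappa)$. Let $\mathcal M$ be a family of metrics on $T$ that is closed under scaling, and let $s,\Lambda\ge1$. Call $\mathcal M$ *$(s,\Lambda)$-compressible* if, for every $W\subseteq T$, there is a list of at most $e^{\Lambda|W|}$ functions from pairs in $W$ to $[0,2]$ with the following property. Whenever $W$ has diameter at most 2 under some $\mu\in\mathcal M$, a function $\sigma$ on the list satisfies
$$\mu\le\sigma\le s\mu+\eta\quad\text{on }W.$$

**Claim 5.2.** *$\mathcal M_m$ is $(2t-1,\Lambda)$-compressible with $\Lambda=O(\gamma\log(m/\eta))$.*

*Proof.* Use the list $\mathcal N(r,\eta)$ with $r=\min\{m,\lfloor\gamma|W|\rfloor\}$. The greedy spanner [1] of $(W,\mu)$ has girth greater than $2t$, and its distances lie between $\mu$ and $(2t-1)\mu$.

If the spanner has at most $m$ edges, then by the definition of $\gamma$ it has at most $r$, and we apply (4) to it. Otherwise any $m$ of its edges show that $m\le\gamma|W|$. Then $r=m$, and we apply (4) to the network that defines $\mu$. □

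**Claim 5.3.** *For an $(s,\Lambda)$-compressible family, integer demands in $[1,U]$ have a sparsifier of quality $s^2(1+\omega)$ with $\tilde O(n\Lambda/\omega^4)$ commodities, and a sketch of quality $s(1+\omega)$ with $\tilde O(n\Lambda/\omega^4)$ bits.*

*Proof.* Let $\tau=\lceil19\eta^{-4}(\Lambda+\ln(8n/\eta)+4)\rceil$. Fix a piece with $\Delta>\tau$ and demands scaled into $[1,2)$. For $\mu\in\mathcal M$ define $\rho$ as before. We construct a function $\hat\mu$ that is close to $\mu$ and has small sampling error.

For each integer $j$ let
$$W_j=\{u:\eta2^j<\rho_u\le2^j\}.$$
This set has diameter at most 2 under $2^{-j}\mu$. Take the corresponding function $\sigma_j$ from the list of its underlying terminals. For $u\in W_j$, let $r_j(u)$ be $2^{-j}\rho_u$ rounded down to a multiple of $\eta$.

Say that an edge $uv$ has *level $j$* if both ends lie in $W_j$ and $\max\{\rho_u,\rho_v\}>2^{j-1}$. An edge has at most one level. Define $g_j(uv)=r_j(u)+r_j(v)-\sigma_j(u,v)$ on edges of level $j$, and $g_j=0$ elsewhere. Put
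$$\hat\mu(uv)=\rho_u+\rho_v-\sum_j2^jg_j(uv).$$
Every edge then satisfies
$$\mu(u,v)\le\hat\mu(uv)\le s\,\mu(u,v)+6\eta(\rho_u+\rho_v). \tag{7}$$

To verify (7), suppose $\rho_u\ge\rho_v$. If the edge has level $j$, then $\hat\mu(uv)-2^j\sigma_j(u,v)$ lies in $[0,2\eta2^j]$, and $2^j<2\rho_u$. If it has no level, then $\rho_v\le2\eta\rho_u$, and $\hat\mu(uv)=\rho_u+\rho_v$ lies between $\mu(u,v)$ and $\mu(u,v)+2\rho_v$.

The function $g_j$ is determined by $W_j$, by its subset on which $\rho_u>2^{j-1}$, by $r_j$ and by $\sigma_j$. Over all $\mu$ and $j$, there are therefore at most $(8n/\eta)^we^{\Lambda w}$ such functions with $|W_j|=w$.

Each of them is bounded by 2 in absolute value and is supported on at most $w\Delta/2$ edges. So the terms of $Z(g_j)$ are bounded by $4\Delta/\tau$, and their total variance is at most $8w\Delta^2/\tau$. Bernstein's inequality gives
$$\Pr\big[|Z(g_j)|>\eta^2w\Delta\big]\le2e^{-\eta^4w\tau/19}.$$
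It likewise gives $\Pr[|Z(\mathbf 1_u)|>\eta\Delta]\le2e^{-\eta^2\tau/10}$. By the choice of $\tau$, these probabilities sum to less than $1/4$ over all functions and vertices.

Fix a sample with at most $2\tau|V(J)|$ commodities for which none of these events occurs. For each $u$ we have $\sum_{j:u\in W_j}2^j\le2\rho_u/\eta$. Hence, by (3),
$$|Z(\hat\mu)|\le\eta\Delta\sum_u\rho_u+\eta^2\Delta\sum_j2^j|W_j|\le3\eta\kappa\,\alpha(\mu). \tag{8}$$

The total demand at a vertex is at most $2\Delta$ before sampling and at most $3\Delta$ after. The last term of (7) therefore contributes at most $12\eta\kappa\alpha(\mu)$ when summed with weights $d$, and at most $18\eta\kappa\alpha(\mu)$ with weights $d'$. From (7) and (8) we obtain
$$(1-3\eta\kappa)\,\alpha(\mu)\le\alpha'(\hat\mu)\le(s+15\eta\kappa)\,\alpha(\mu). \tag{9}$$
Also $\alpha'(\mu)\le\alpha'(\hat\mu)\le s\alpha'(\mu)+18\eta\kappa\alpha(\mu)$, so
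$$\frac{1-21\eta\kappa}{s}\,\alpha(\mu)\le\alpha'(\mu)\le(s+15\eta\kappa)\,\alpha(\mu). \tag{10}$$

Sum (10) over the pieces, add the commodities kept outright, and rescale. The quality is at most $s^2(1+0.15\omega)/(1-0.21\omega)\le s^2(1+\omega)$.

The sketch stores the retained commodities with their weights, together with the vertex sets of the pieces. Given $\mu$, this suffices to find a center in each piece, construct $\hat\mu$ on the retained edges and evaluate $\alpha'(\hat\mu)$. By (9), the rescaled estimate has quality $s(1+\omega)$. □

**Theorem 5.2.** *Integer demands in $[1,U]$ on $n$ terminals have a sparsifier of quality $(2t-1)^2(1+\omega)$ and a sketch of quality $(2t-1)(1+\omega)$, each of size $\tilde O(n\gamma_t(n,m)/\omega^4)$. Both are valid in every undirected network with at most $m$ edges that contains the terminals.*

Sampling vertices and deleting edges shows that $\gamma_t(2n,3m)=O(\gamma_t(n,m))$. Theorems 5.1 and 5.2 therefore match, up to logarithmic factors, for sparsifiers of fixed quality strictly between consecutive odd squares. They also match for sketches of fixed quality strictly between consecutive odd integers.

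## 6 Discarding edges

The throughput is also the minimum of
$$\frac{\sum_e c(e)\mu(e)}{\sum_j d(j)\mu(s_j,t_j)}$$
over all metrics $\mu$ on the vertices with positive denominator, where $s_j,t_j$ are the terminals of commodity $j$. So far we have sparsified the denominator.

To sparsify the numerator, apply Theorem 5.2 with the capacities in place of the demands and $n^2$ in place of $m$. This covers every metric. We obtain a reweighted subgraph whose throughput $\lambda'$ satisfies $\lambda\le\lambda'\le Q\lambda$ for all demands, with $Q=(2t-1)^2(1+\omega)$. Let $\mathrm{ex}_t(n)$ be the largest number of edges in an $n$-vertex graph of girth greater than $2t$. Taking disjoint copies shows that $n\gamma_t(n,n^2)\le2\,\mathrm{ex}_t(n)$.

Conversely, suppose capacities $c'$ satisfy $\lambda\le\lambda'\le Q\lambda$ for all demands. Use first $c$ and then $c'$ as the demand. This shows that $c$ can be routed in $c'$, and that $c'/Q$ can be routed in $c$. Thus $\sum c\mu\le\sum c'\mu\le Q\sum c\mu$ for every metric $\mu$. We can now apply Claim 5.1 to a maximum cut of a connected graph attaining $\mathrm{ex}_t(n)$.

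**Theorem 6.1.** *Every simple undirected $n$-vertex network with integer capacities in $[1,U]$ has a reweighted subgraph with $\tilde O(\mathrm{ex}_t(n)/\omega^4)$ edges that preserves the throughput of all demands within $(2t-1)^2(1+\omega)$. For fixed $t$ and any fixed factor below $(2t+1)^2$, some networks need $\Omega(\mathrm{ex}_t(n))$ edges.*

In particular, below the factor 9 a constant fraction of the edges may be indispensable. The commodities of a sparse network, in contrast, can be reduced by a polynomial factor at any fixed accuracy.

## 7 Other classes of networks

### 7.1 Expanders

Our lower bounds on commodities pass from a network $G$ to any network that contains $G$ as a minor. Place each terminal in its branch set. Give length zero to edges inside branch sets, the prescribed lengths to the edges representing those of $G$, and a sufficiently large length to all other edges. Distances between terminals are unchanged.

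Kleinberg and Rubinfeld [15] showed that, for a fixed degree bound and fixed positive expansion, an $n$-vertex expander contains every graph with at most $n/\log^{O(1)}n$ vertices and edges as a minor. Theorem 4.1 and the case $t=1$ of Theorem 5.1 give the following.

**Corollary 7.1.** *For fixed $1<Q<9$, in every $n$-vertex expander of bounded degree and constant expansion, the worst-case size of a sparsifier of quality $Q$ is $\tilde\Theta(n^{3/2})$.*

### 7.2 Planar networks

Thorup [22] showed that the vertices of an undirected planar graph with $N$ vertices can be given labels of $O(\varepsilon^{-1}\log N)$ words, so that any two labels determine the distance between their vertices within a factor $1+\varepsilon$.

Cap the lengths of a planar network at 2, round them up to positive multiples of $\eta/(2m)$, and take $\varepsilon=\eta/6$. A word then has $O(\log(m/\eta))$ bits, and distances of at most 2 are overestimated by at most $\eta$. Listing all assignments of labels to $W$, with the estimates capped at 2, shows that these metrics are $(1,\tilde O(1/\eta))$-compressible. Claim 5.3 now applies.

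**Corollary 7.2.** *In an undirected planar network, integer demands in $[1,U]$ have a sparsifier of quality $1+\omega$ with $\tilde O(n/\omega^5)$ commodities.*

### 7.3 Directed networks

Take sources $s_1,\dots,s_N$, sinks $t_1,\dots,t_N$ and two further vertices $h,h'$. Add arcs from every source to $h$ and $h'$, and from $h$ and $h'$ to every sink. Place a commodity on every source–sink pair.

Give length 1 to the arcs $s_ih$ and $h't_j$, and length zero to all others. The pair $(s_i,t_j)$ is then at distance 1, and every other source–sink pair is at distance zero. So $\alpha(l)$ equals the demand of that one pair.

**Theorem 7.1.** *There is a directed network with $2N+2$ vertices, $4N$ arcs and $N^2$ unit demands in which no sparsifier of finite quality discards a commodity. Sketches of finite quality for subsets of these demands need $\Omega(N^2)$ bits.*
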